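# The choice of the trust region radius for linear complementarity problems: exponential gaps and NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare rules for choosing the radius when the Gauss–Newton trust region method, with exactly solved subproblems, is applied to the Fischer–Burmeister equation of a linear complementarity problem. The problems we construct are strongly monotone and triangular, but ill conditioned, and each has a prescribed starting point. On one family, the self-adaptive rule of Yu and Li reduces the residual tenfold in two iterations, while every rule that enlarges the radius by at most a given factor needs exponentially many iterations, whatever its initial radius. On another family, the self-adaptive rule is exponentially slower than the traditional rule with a suitable initial radius. Our main theorem shows that it is NP-hard to distinguish problems on which some initial radius makes the traditional rule polynomially fast from problems on which every sequence of radii is exponentially slow. Hence, unless P = NP, no polynomial-time rule stays within a polynomial of the traditional rule with its best initial radius.

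**Keywords:** linear complementarity, self-adaptive trust region method, initial radius, iteration complexity, NP-hardness

**MSC 2020:** 65K05, 90C33, 90C60

## 1. Introduction

Given matrices $M,N$ and a polyhedron $\mathcal P$, the extended linear complementarity problem of Mangasarian and Pang [16] asks for orthogonal vectors $x,y\ge 0$ with $Mx-Ny\in\mathcal P$. Its basic special case is the linear complementarity problem (LCP)

$$y=Mx+q,\qquad x\ge0,\quad y\ge 0,\quad \langle x,y\rangle=0, \tag{1}$$

where $M\in\mathbb R^{n\times n}$. With the Fischer–Burmeister function $\varphi(a,b)=a+b-\sqrt{a^2+b^2}$ of [9], applied componentwise, (1) becomes

$$\Phi(x):=\varphi(x,Mx+q)=0. \tag{2}$$

Minimizing $\Psi=\frac12\|\Phi\|^2$ by a trust region method is a standard way to solve (2); see, for example, [14].

The traditional method starts from a radius supplied by the user and changes it by bounded factors. Many authors have tried to improve on this. Sartenaer [18] determined the initial radius automatically, Hei [12] and Zhang, Zhang and Liao [23] proposed adaptive rules, and Gould et al. [10] measured the sensitivity to the parameters. For the extended problem, Yu and Li [21] restart the radius in every iteration from $\|H^{-1}\|\,\|\Phi\|$, where $H$ is a generalized Jacobian. They tested this rule on ten LCPs against the traditional rule with three initial radii. It was best on average, but on some problems one of the initial radii did better, and that radius varied with the problem.

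These experiments raise two questions. Can a self-adaptive rule achieve something that no initial radius can? Can some automatic rule be, on every problem, nearly as good as the best initial radius? Worst-case bounds over a problem class, such as those in [11], [22], do not decide this, because they do not compare two rules on the same problem.

We answer both questions for equation (2), which is the system of [21] for an LCP after eliminating $y$. Subproblems are solved exactly, and we count the iterations needed to reduce $\|\Phi\|$ tenfold from a given starting point.

* There are LCPs of dimension $n$ on which the self-adaptive rule needs at most two iterations, while every rule that enlarges the radius by at most a given factor needs at least $2^{n-7}$, from every initial radius (Theorem 4.1).
* Every Boolean formula in conjunctive normal form can be converted in polynomial time into an LCP. If the formula is satisfiable, some initial radius brings the traditional method to quadratic convergence in polynomially many iterations. Otherwise every choice of radii needs exponentially many (Theorem 5.1).
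* Consequently, unless P = NP, no polynomial-time rule stays within a polynomial of the best initial radius (Corollary 5.1). For the rule of [21], an exponential loss holds unconditionally (Corollary 5.2).

In all these problems $M$ is lower triangular and $x^TMx>0$ for $x\ne0$. The solution is unique and strictly complementary, all generalized Jacobians are nonsingular, and forward substitution solves the LCP. Thus the problem is easy and only the choice of the radius is hard. The matrices have polynomial bit length but exponentially large condition numbers.

We know of no earlier hardness result for the choice of a trust region radius. The closest results concern pivoting. Murty [17] and Fathi [8] gave LCPs on which pivoting methods take exponentially many steps. De Loera, Kafer and Sanità [5] and Cardinal and Steiner [3] proved that shortest monotone paths on polytopes are hard to approximate. For a Newton-min method that stops near kinks, Dussault, Frappier and Gilbert [6] proved a lower bound of $n$ iterations. We borrow four devices from the study of neural networks: the representation of ReLU networks by triangular LCPs [1], the iterated tent map [19], bit extraction [2], and the encoding of clauses [15].

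Section 2 states the algorithms and two properties of $\varphi$. Section 3 constructs the test problems and describes the trust region steps on them. Sections 4 and 5 answer the two questions, and Section 6 concludes.

## 2. Some preliminaries

Norms are Euclidean, and $[a]_+=\max(a,0)$. The function $\varphi$ is concave, positively homogeneous and Lipschitz continuous. By [20],

$$\tfrac12|\min(a,b)|\le|\varphi(a,b)|\le4|\min(a,b)|. \tag{3}$$

A generalized gradient of $\varphi$ at $(a,b)$ has the form $(\alpha,\beta)=(1,1)-(a,b)/\|(a,b)\|$. At the origin, the quotient is replaced by any vector of norm at most one. Hence

$$0\le\alpha,\beta\le2,\qquad \alpha+\beta\ge2-\sqrt2,\qquad \varphi(a',b')\le\alpha a'+\beta b' \ \text{ for all } (a',b'), \tag{4}$$

with equality in the last relation at $(a',b')=(a,b)$.

The generalized Jacobians of $\Phi$ that we use are $H=\operatorname{diag}(\alpha_i)+\operatorname{diag}(\beta_i)M$. Our results hold for every choice among them. By (4), the $i$th component of the model $\Phi(x)+H(x^+-x)$ is $\alpha_ix_i^++\beta_iy_i^+$. We have $\nabla\Psi=H^T\Phi$ [7]. Since $\varphi^2$ is homogeneous of degree two and smooth away from the origin, $\nabla\Psi$ is Lipschitz continuous with a constant depending only on $\|M\|$.

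Fix rational parameters $0<\eta\le\bar\eta<1$ and $0<c<1<\gamma$. The *trial step* of radius $\Delta$ at $x$ minimizes $\|\Phi(x)+Hd\|$ subject to $\|d\|\le\Delta$. Put

$$\mathrm{Pred}=\Psi(x)-\tfrac12\|\Phi(x)+Hd\|^2,\qquad \mathrm{Ared}=\Psi(x)-\Psi(x+d),\qquad r=\mathrm{Ared}/\mathrm{Pred}.$$

It is standard [4] that for some multiplier $\mu\ge0$,

$$(H^TH+\mu I)d=-\nabla\Psi,\qquad \mu(\Delta-\|d\|)=0,\qquad \mathrm{Pred}=\tfrac12\|Hd\|^2+\mu\|d\|^2, \tag{5}$$

and that

$$\mathrm{Pred}\ge\tfrac12\|\nabla\Psi\|\min\{\Delta,\|\nabla\Psi\|/\|H\|^2\}. \tag{6}$$

For $\mu=0$, the trial step is the Newton step.

**Algorithm 2.1.**

Step 0. Given $x^0$, set $k=0$.

Step 1. If $\Phi(x^k)=0$, stop. Otherwise choose $H_k$ and a first radius $\Delta$.

Step 2. Compute the trial step $d$. If $r<\eta$, replace $\Delta$ by $c\Delta$ and repeat Step 2.

Step 3. Set $x^{k+1}=x^k+d$ and $\Delta_k=\Delta$. Increase $k$ and return to Step 1.

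We consider two rules for Step 1.

* The *self-adaptive rule* of [21] takes $\Delta=\|H_k^{-1}\|\,\|\Phi(x^k)\|$. Its first trial step is always the Newton step.
* The *traditional rule* takes a given $\Delta_{\rm in}$ when $k=0$. Later it takes $\gamma\Delta_{k-1}$ if the last accepted step had $r\ge\bar\eta$, and $\Delta_{k-1}$ otherwise.

More generally, a *trust region sequence* consists of trial steps with arbitrary radii $\Delta_k$ that satisfy $r\ge\eta$. An *admissible sequence* is any sequence with

$$\|\Phi(x^k)\|\le\|\Phi(x^0)\|,\qquad \|\Phi(x^k)+H_k(x^{k+1}-x^k)\|\le\|\Phi(x^0)\|\quad\text{for all }k.$$

Trust region sequences are admissible. So are the sequences of inexact trust region, Levenberg–Marquardt and damped Newton methods that never exceed the initial residual. We write $\rho_k=\|\Phi(x^k)\|/\|\Phi(x^0)\|$. The *cost* of a sequence is the least $k$ with $\rho_k\le1/10$.

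The first lemma says that an admissible step cannot pass far beyond a kink.

**Lemma 2.1.** *Let $\|\Phi(x^+)\|\le\rho$ and $\|\Phi(x)+H(x^+-x)\|\le\rho$. If $x_i>y_i$, then $x_i^+-y_i^+\ge-8\rho$. The same holds with $x$ and $y$ interchanged.*

Proof. If $x_i>y_i$, then $\alpha_i\le\beta_i$, so $\beta_i\ge1/4$. By (3), $x_i^+\ge-2\rho$. Now $\alpha_ix_i^++\beta_iy_i^+\le\rho$ gives $y_i^+\le6\rho$. □

Put $\chi(u,z)=\varphi(u,u-z)$. Its linearization at $(u,z)$ is $(u',z')\mapsto h(u'-\theta z')$, where $h=\alpha+\beta$ and $\theta=\beta/h\in[0,1]$. Thus $\theta z$ is the Newton iterate for the scalar equation $\chi(\cdot,z)=0$.

**Lemma 2.2.** *We have $|\chi(\theta z,z)|\le|\chi(u,z)|/\sqrt2$.*

Proof. The case $z=0$ is trivial, so by homogeneity let $|z|=1$. In the variable $p=2u-z$ we have $\chi=p-R$, where $R=\sqrt{(p^2+1)/2}$. The Newton iterate is

$$p^+=\frac1{2R-p}=(1+2\chi^2)^{-1/2}.$$

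Hence $0\le1-p^+\le\min\{1,\chi^2\}\le|\chi|$. The concave increasing function $p-R$ equals $-1/\sqrt2$ at $0$ and vanishes at $1$. Its modulus at $p^+$ is therefore at most $(1-p^+)/\sqrt2$. □

## 3. Test problems and their trust region steps

Our problems have two variables $s=(s_1,s_2)$ that carry the initial residual. The remaining variables evaluate a piecewise linear function of $s$. The method moves $s$ almost as it would for a convex quadratic in the plane, but it has to stop near every kink of this function.

A *network* is a list of functions $Z_1,\dots,Z_m$ of $s\in\mathbb R^2$, called neurons. Each $Z_i$ is a rational affine function of $s$ and of $[Z_1]_+,\dots,[Z_{i-1}]_+$. For example, the two neurons $\pi$ and $\pi-1$ provide

$$\operatorname{clip}(\pi)=[\pi]_+-[\pi-1]_+\in[0,1].$$

Each of our networks computes a signal $v(s)\in[0,1]$ and ends with a *counter*. For a given integer $\nu\ge1$, the counter consists of the neurons $v_j-\frac12$, $0\le j\le\nu+1$, where

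$$v_0=v,\qquad v_{j+1}=2v_j-4[v_j-\tfrac12]_+=1-2|v_j-\tfrac12|.$$

Below, $C,c_1,c_2,\dots$ and the constants in $O(\cdot)$ are positive and depend only on $\eta,\bar\eta,c,\gamma$. We fix a rational $\omega>0$ that is sufficiently small in terms of these constants. Constants in iteration counts may also depend on $\omega$.

Multiplying $Z_i$ by $\vartheta^i$ multiplies the weight from neuron $j$ to neuron $i$ by $\vartheta^{i-j}$. We can therefore choose $\vartheta\in(0,\frac12]$, of polynomial bit length, such that the functions $\bar z_i(s)=\varepsilon\vartheta^iZ_i(s)$ satisfy

$$\bar z=W[\bar z]_++\varepsilon(As+b),\qquad \|W\|\le\omega,\quad\|A\|\le1,\quad\|b\|\le1,$$

with $W$ strictly lower triangular. Here $\varepsilon=2^{-L}$ is sufficiently small in terms of $\omega$, and

$$\varepsilon^{1/8}\le\min\{\vartheta^m,2^{-\nu-1}\}. \tag{7}$$

So $L$ can be taken polynomial in $\nu$ and the length of the network. Put $G=\varepsilon^4$ and $B=\operatorname{diag}(1,2)$.

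The LCP of the network has dimension $n=m+2$ and is given by

$$x=(10+s_1,\,10+s_2,\,u),\qquad y=(\varepsilon^2Bs,\ u-z),\qquad z:=Wu+\varepsilon(As+b). \tag{8}$$

Its matrix is

$$M=\begin{pmatrix}\varepsilon^2B&0\\-\varepsilon A&I-W\end{pmatrix}.$$

This matrix is lower triangular, and $\|M\|\le2$. Its quadratic form at $(s,u)\ne0$ is at least $\varepsilon^2\|s\|^2-\varepsilon\|s\|\|u\|+(1-\omega)\|u\|^2>0$. The unique solution is $s=0$, $u=[\bar z(0)]_+$. It is strictly complementary, because no neuron of our networks will vanish at $0$.

Write $\Phi=(f,\psi)$, where $f\in\mathbb R^2$ and $\psi_i=\chi(u_i,z_i)$. Put $V=\|\psi\|$ and $\bar u=[\bar z(s)]_+$. Since $\min(u,u-z)=u-[z]_+$, (3) gives $\|u-\bar u\|\le2V+\omega\|u-\bar u\|$. Hence, at every point,

$$\|z-\bar z(s)\|\le3\omega V. \tag{9}$$

Our starting points lie in $\mathcal L=\{x:\|\Phi(x)\|\le3\varepsilon^2\}$. On this set, (3) gives $|s_i|\le6$. For $|s_i|\le9$, the identity $\varphi(a,b)=b-b^2/(a+\sqrt{a^2+b^2})$ gives

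$$f_i=\varepsilon^2B_{ii}s_i(1+O(\varepsilon^2)),\qquad f_i'=\varepsilon^2B_{ii}(1+O(\varepsilon^2)),\qquad f_i''=O(\varepsilon^4). \tag{10}$$

So in fact $\|Bs\|\le3.1$ on $\mathcal L$. The Jacobians have the form

$$H=\begin{pmatrix}f'&0\\E&K\end{pmatrix},\qquad \|E\|\le2\varepsilon,\quad \|K-\operatorname{diag}(h_i)\|\le2\omega,\quad\|K^{-1}\|\le2.$$

**Lemma 3.1.** *Consider an admissible sequence with $x^0\in\mathcal L$.*

(a) *If $Z_i(s^k)$ and $Z_i(s^{k+1})$ have opposite signs, then one of them has modulus at most $\varepsilon^{1/2}$.*

(b) *If $v(s^0)=0$ and $v(s^k)=1$, then $k\ge2^\nu$.*

Proof. (a) Otherwise $|\bar z_i|\ge\varepsilon^{13/8}$ at both points, by (7). By (9), $z_i$ then changes sign and has modulus greater than $24\varepsilon^2$ at both points. Since $z_i$ is the difference of the complementary pair $(u_i,u_i-z_i)$, this contradicts Lemma 2.1.

(b) Let $D_j$ be the absolute change of $v_j$ in one step. By (a), $D_{j+1}\ge2D_j-4\varepsilon^{1/2}$. Since $D_{\nu+2}\le1$, we get $D_0\le2^{-\nu-2}+4\varepsilon^{1/2}\le2^{-\nu}$. □

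For the rest of this section, let $x\in\mathcal L$ and let $d=(d_s,d_u)$ be a trial step with multiplier $\mu$. A superscript $+$ refers to the point $x+d$. The network part of the model is

$$e=\psi+Ed_s+Kd_u,\qquad\text{that is,}\qquad e_i=h_i(u_i^+-\theta_iz_i^+).$$

Put

$$t=\frac1{1+\mu},\qquad\tau=\frac G\mu\in(0,\infty],\qquad P_\tau=\operatorname{diag}\Big(\frac1{1+\tau},\frac1{1+4\tau}\Big),\qquad\hat d=P_\tau s-s.$$

**Lemma 3.2.** *We have*

$$\|d_u\|\le Ct(V+\varepsilon\|d_s\|),\qquad\|e\|\le2\mu\|d_u\|,\qquad\mu\|d\|\le C(V+G), \tag{11}$$

$$\|d_s-\hat d\|\le C(\varepsilon tV+\varepsilon^2\|\hat d\|). \tag{12}$$

*In particular, $s^+=P_\tau s+O(\varepsilon^2)$ and $\|d\|=\|\hat d\|+O(\varepsilon)$.*

Proof. The first equation of (5) reads

$$K^Te+\mu d_u=0,\qquad (f'^2+\mu I)d_s=-f'f-E^Te.$$

The first of these gives the bound on $e$. It also gives

$$d_u=-(K^TK+\mu I)^{-1}K^T(\psi+Ed_s), \tag{13}$$

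and hence the bound on $d_u$. Moreover, $\mu\|d\|\le\|\nabla\Psi\|\le C(V+G)$.

By (10), $-(f'^2+\mu I)^{-1}f'f=\hat d+O(\varepsilon^2\|\hat d\|)$. By the bound on $e$, $\|(f'^2+\mu I)^{-1}E^Te\|\le4\varepsilon\|d_u\|$. Inserting the bound on $d_u$ gives (12). □

The maps $P_\tau$ are linear contractions. Hence a trust region sequence with $x^0\in\mathcal L$ satisfies

$$s^k=P_{\tau_{k-1}}\cdots P_{\tau_0}s^0+O(\varepsilon)\qquad\text{for }k\le1/\varepsilon. \tag{14}$$

We use this together with the elementary inequality

$$4\Pi-3\le\prod_l(1+4\tau_l)\le\Pi^4,\qquad\text{where }\Pi=\prod_l(1+\tau_l). \tag{15}$$

**Lemma 3.3.** *There is a constant $c_1$ such that $r\ge\bar\eta$ whenever $\Delta\le c_1\|\nabla\Psi\|$. For larger $\Delta$,*

$$\|\nabla\Psi\|^2+V^2+\|e\|^2\le C\,\mathrm{Pred}. \tag{16}$$

*For every $\Delta$,*

$$\mathrm{Pred}-\mathrm{Ared}\le\tfrac12\big((V^+)^2-\|e\|^2\big)+C\varepsilon^2\,\mathrm{Pred}. \tag{17}$$

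Proof. The first claim follows from (6) and $|\mathrm{Pred}-\mathrm{Ared}|\le C\|d\|^2$. Inequality (16) follows from (5), (6), $V\le2\|K^T\psi\|\le2\|\nabla\Psi\|$ and $\|e\|\le V+\|Hd\|$.

By (10), the vectors $f^+$ and $f+f'd_s$ have norm $O(\varepsilon^2)$. They differ by at most $C\varepsilon^4\|d_s\|^2\le C\|Hd\|^2$. Together with (5), this gives (17). □

**Lemma 3.4.** *Suppose that, for every $i$, the values $Z_i(s)$ and $Z_i(s^+)$ have the same sign and modulus at least $\varepsilon^{1/8}$. Then $r\ge\bar\eta$. If $d$ is the Newton step, then also*

$$\|\Phi(x^+)\|\le\|\Phi(x)\|^2/(30\varepsilon^2). \tag{18}$$

Proof. Let $\bar\theta_i=1$ if $Z_i(s)>0$, and $\bar\theta_i=0$ otherwise. By (3), (7) and (9), the pair $(u_i,u_i-z_i)$ has one entry at least $\varepsilon^{5/4}/2$. Its other entry is $u_i-\bar\theta_iz_i=O(|\psi_i|)$. Therefore

$$h_i=1+O(\varepsilon^{-5/4}V),\qquad\theta_i=\bar\theta_i+O(\varepsilon^{-5/2}V^2).$$

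Put $\zeta_i=u_i^+-\bar\theta_iz_i^+$. Since $\|z^+\|=O(\varepsilon)$, we obtain

$$\|\zeta-e\|\le C\varepsilon^{-3/2}V(V+\|e\|).$$

In particular, $\|\zeta\|\le C(V+\|e\|)=O(\varepsilon^2)$.

We have $u^+-\bar u^+=\zeta+\operatorname{diag}(\bar\theta_i)W(u^+-\bar u^+)$, so $z^+=\bar z(s^+)+O(\varepsilon^2)$. Thus the new pair consists of $\zeta_i$ and an entry at least $\varepsilon^{5/4}/2$. This gives $\psi_i^+=\zeta_i+O(\varepsilon^{-5/4}\zeta_i^2)$, and hence

$$\|\psi^+-e\|\le C\varepsilon^{-3/2}\|\Phi(x)\|(V+\|e\|)\le C\varepsilon^{1/2}(V+\|e\|).$$

Lemma 3.3 now gives $r\ge\bar\eta$. For the Newton step we have $e=0$ and $\|f^+\|\le C\|f\|^2$. So $\|\Phi(x^+)\|\le C\varepsilon^{-3/2}\|\Phi(x)\|^2$, which implies (18). □

For a sequence that starts in $\mathcal L$, inequality (18) yields $\rho_{k+1}\le\rho_k^2/10$.

## 4. An exponential gain of the self-adaptive rule

**Theorem 4.1.** *Given $\nu\ge1$, one can construct, in time polynomial in $\nu$, an LCP of the form (8) of dimension $\nu+7$ and a starting point with the following properties.*

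(a) *The self-adaptive rule satisfies $\rho_{k+1}\le\rho_k^2/10$ for all $k\ge1$. Its cost is at most $2$.*

(b) *Every trust region sequence with $\Delta_{k+1}\le\gamma\Delta_k$ for all $k$ has cost at least $2^\nu$. This includes the traditional rule with every initial radius.*

Proof. Put $\delta=1/(20+100\gamma)$ and $\Lambda=400/\delta$. The network consists of the neuron $Z_1=s_1-1$, which feeds no other neuron, the two neurons of

$$v=\operatorname{clip}\big((s_1-s_2)/\delta-1\big),$$

and the counter. On the half-plane $s_1-s_2\le\delta/2$, all neurons other than $Z_1$ are at most $-\frac12$.

We start at $s^0=(1-\varepsilon^2,1)$, so that $z_1=-\vartheta\varepsilon^3$. We take $u_i=\bar u_i=0$ for $i>1$ and $u_1=\zeta|z_1|$, where $\zeta$ is a power of $2$ with $\Lambda\varepsilon\le\vartheta\zeta^2\le4\Lambda\varepsilon$. By (7), $\zeta$ is small. Hence $V=O(\varepsilon^3)$, $x^0\in\mathcal L$, and $\theta_1=\frac12\zeta^2(1+O(\zeta))$. In particular,

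$$\Lambda\varepsilon/3\le\vartheta\theta_1\le3\Lambda\varepsilon.$$

*The first accepted step is short.* Consider a trial step at $x^0$ and put $D=1-s_1^+$. Lemma 3.2 gives

$$\|e\|=O(\varepsilon^3),\qquad D\ge-O(\varepsilon^2),\qquad D-O(\varepsilon)\le\|d\|\le5D+O(\varepsilon).$$

Since $z_1^+=-\vartheta\varepsilon D$ and $u_1^+=\theta_1z_1^++e_1/h_1$,

$$\min(u_1^+,u_1^+-z_1^+)=-\vartheta\theta_1\varepsilon D+O(\varepsilon^3). \tag{19}$$

If the step is accepted, the left side has modulus at most $6\varepsilon^2$. Then $D\le19/\Lambda$, so the step is not the Newton step, and $\Delta_0=\|d\|\le\delta/4$.

(a) Let $\Delta_*\le\delta/4$ be a small constant, and consider a trial radius $\Delta\in[c\Delta_*,\Delta_*]$ at $x^0$. Then $s_1^+-s_2^+\le\delta/2$. For $i>1$ we have $\theta_i=0$ and $h_i=1$, so $u_i^+=e_i$, while $\bar u_i^+=0$. These components therefore contribute $O(\varepsilon^3)$ to $V^+$. By (19), $V^+\le C\varepsilon^2\Delta+O(\varepsilon^3)$. On the other hand, (10) gives

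$$2\,\mathrm{Pred}\ge\varepsilon^4\big(\|Bs^0\|^2-\|Bs^+\|^2-O(\varepsilon^2)\big)\ge\varepsilon^4\Delta/6.$$

By (17), this step is accepted if $\Delta_*$ is small enough. So the self-adaptive rule has $c\Delta_*\le\Delta_0\le\delta/4$, and $s^1$ lies in

$$S=\{s:\ s_1-s_2\le\delta/2,\ \ s_1\le1-c\Delta_*/6\}.$$

On $S$, all neurons are negative and bounded away from zero. Every Newton step from $\mathcal L$ ends at $s^+=O(\varepsilon^2)$, which lies in $S$. By Lemma 3.4, every iteration with $k\ge1$ accepts the Newton step and satisfies (18).

(b) Suppose the cost is less than $2^\nu$. By (10), $\rho_k\le1/10$ implies $|s_1^k|<1/4$. So there is a first $k<2^\nu$ with $s_1^k\le1-\delta$. Since the first step is short, $k\ge2$.

By (14) and Lemma 3.2, the step from $x^{k-2}$ to $x^{k-1}$ has length at most $\sqrt{17}\,\delta+O(\varepsilon)\le5\delta$. It is not a Newton step, so its length equals $\Delta_{k-2}$. Hence $\Delta_{k-1}\le5\gamma\delta$, and

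$$\delta\le1-s_1^k\le(1+5\gamma)\delta=1/20.$$

By (14) and (15), $s_2^k\le s_1^k/(4-3s_1^k)+O(\varepsilon)$. Therefore

$$s_1^k-s_2^k\ge\frac{3s_1^k(1-s_1^k)}{4-3s_1^k}-O(\varepsilon)\ge2\delta.$$

Thus $v(s^k)=1$, while $v(s^0)=0$. This contradicts Lemma 3.1(b). □

## 5. Hardness of the choice of the radius

We first show that the traditional rule passes a kink in polynomially many iterations.

Let $x\in\mathcal L$, and suppose that no neuron takes both positive and negative values on the open disc with centre $s$ and radius $\ell\ge0$. Then all neurons are affine on this disc. We call a trial step *local* if

$$\|d_s\|\le\omega(\ell+V+G).$$

**Lemma 5.1.** *A local trial step satisfies $V^+\le(1-t/20)V+C\omega tG$.*

Proof. *Case $\mu\ge\omega$.* Here $1/\mu\le2t/\omega$. For $\varepsilon\le\omega^2$, (11) gives

$$\varepsilon\|d_s\|+\|z^+-z\|\le C\omega t(V+G).$$

Replacing $K$ by $\operatorname{diag}(h_i)$ changes the matrix in (13) by $O(\omega t)$. So, up to an error of total norm $O(\omega t(V+G))$, the pairs $(u_i^+,z_i^+)$ equal

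$$(1-t_i)(u_i,z_i)+t_i(\theta_iz_i,z_i),\qquad t_i=\frac{h_i^2}{h_i^2+\mu}\ge\frac t3.$$

At this point, $\chi$ is at most $(1-t_i)\psi_i$ by (4). By concavity, it is at least $(1-t_i)\psi_i+t_i\chi(\theta_iz_i,z_i)$. Lemma 2.2 bounds its modulus by $(1-t/11)|\psi_i|$. Hence $V^+\le(1-t/11)V+C\omega t(V+G)$, which suffices for small $\omega$.

*Case $\mu<\omega$.* Here $t\ge\frac12$, and (11) gives $\|e\|\le C\omega(V+G)$. We claim that

$$\bar z(s^+)=\Omega\bar z(s)+O(\omega(V+G))$$

for a diagonal matrix $\Omega$ with entries in $[1-2\omega,1+2\omega]$. If $\ell\le V+G$, take $\Omega=I$, since $\bar z$ has Lipschitz constant at most $2\varepsilon$. Otherwise $\|d_s\|\le2\omega\ell$. An affine function of one sign on the disc satisfies $|\bar z_i(s^+)-\bar z_i(s)|\le|\bar z_i(s)|\,\|d_s\|/\ell$, and the claim follows.

By (9), $z^+=\Omega z+O(\omega(V+V^++G))$. We also have $u_i^+=\theta_iz_i^++e_i/h_i$. Homogeneity and Lemma 2.2 now give

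$$V^+\le V/\sqrt2+C\omega(V+V^++G),$$

which again suffices for small $\omega$. □

**Lemma 5.2.** *Let $\mathcal F$ be a finite family of lines $s_1+a_2s_2=a_0$ with $|a_2|\le1/100$, containing the line $s_1=\frac12$. Let $\ell(s)$ be the distance from $s$ to their union. Let $x^0\in\mathcal L,\ x^1,\dots,x^k$ be generated by the traditional rule with $\Delta_{\rm in}\ge\frac12$. Suppose that each of these points has $s_1\ge\frac14$, and that no neuron takes both signs on the open disc of radius $\ell(s)$ about it. Then $k=O(|\mathcal F|L^3)$.*

Proof. At these points $s_1\ge\frac14$ and $|s_2|\le1.6$. The formulas for $\nabla\Psi=(f'f+E^T\psi,\,K^T\psi)$ and for $\hat d$ give

$$\|\nabla\Psi\|\ge c_2(V+G),\qquad tG\le C\|\hat d\|,\qquad\hat d_1+a_2\hat d_2\le-c_3\|\hat d\|. \tag{20}$$

None of the $k$ steps is a Newton step, since that would end at $s=O(\varepsilon^2)$. So each accepted radius equals the length of its step. Together with Lemmas 3.2 and 3.3, this gives

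$$c_4G\le\Delta_j\le C\qquad(j<k). \tag{21}$$

By (12), a step that is not local satisfies

$$\|\hat d\|\ge\omega(\ell+V+G)/3. \tag{22}$$

Call an accepted step *long* if $\|\hat d\|\ge\omega^2(\ell+V+G)$. Every accepted step that is not long is local.

*There are $O(|\mathcal F|L)$ long steps.* To each line assign the potential

$$U=s_1+a_2s_2-a_0+\omega^2V.$$

By (12) and (20), an accepted step satisfies

$$U^+-U\le-\tfrac34c_3\|\hat d\|+C\varepsilon tV+\omega^2(V^+-V).$$

For a local step, Lemma 5.1 bounds the sum of the last two terms by $C\omega^3tG\le C\omega^3\|\hat d\|$. For any other step, (11), (12) and (22) give $V\le3\|\hat d\|/\omega$ and $V^+\le V+C\|d\|\le C\|\hat d\|/\omega$. That sum is then at most $C\omega\|\hat d\|$. Thus every accepted step lowers every potential by at least $c_3\|\hat d\|/2$.

For the line nearest to $s$ we have $|U|\le2\ell+V\le C$. A long step therefore lowers this potential by at least a fixed multiple of $|U|+G$. Such decreases shrink $U$ geometrically while $U>G$, cross $[-G,G]$ in $O(1)$ steps, and then enlarge $|U|$ geometrically. Since $G=2^{-4L}$, each line is nearest in only $O(L)$ long steps.

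*A run of iterations without a long step has length $O(L^2)$.* Call an iteration *critical* if one of its trials has $r<\bar\eta$. Every other iteration multiplies the radius by $\gamma$. By (21), only $O(L)$ consecutive iterations can be noncritical.

In a critical iteration, the accepted radius is at least $c$ times the radius of some trial with $r<\bar\eta$. By Lemma 3.3 and (20), it is at least $cc_1c_2(V+G)$. By (11), the accepted step then has $\mu\le C$, so $t\ge c_5$.

All accepted steps of the run are local. With the constant $C$ of Lemma 5.1, the quantity $[V-20C\omega G]_+$ therefore never increases, and it shrinks by a fixed factor in every critical iteration. Initially $V\le3\varepsilon^2$. So after $O(L)$ critical iterations we have $V=O(\omega G)$ for the rest of the run.

From then on, every local trial has $V^+=O(\omega G)$. By Lemma 3.3 and (20), it has $r\ge\bar\eta$. So a trial with $r<\bar\eta$ is not local, and its radius exceeds $\omega(\ell+V+G)$. The next critical iteration therefore accepts a step with $\|d\|\ge c\omega(\ell+V+G)$. Since $V\le G$, relations (11), (12) and (20) give $\|d\|\le C\|\hat d\|$. This step is long, and the run ends. □

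We now come to the main result. An assignment of $\kappa$ Boolean variables is identified with the integer $\sigma\in\{0,\dots,2^\kappa-1\}$ that has these binary digits.

**Theorem 5.1.** *Let a formula in conjunctive normal form with $\kappa$ variables and $\kappa'$ clauses be given, and let $\nu\ge1$. In time polynomial in $\kappa+\kappa'+\nu$, one can construct an LCP of the form (8), of dimension $\nu+O(\kappa+\kappa')$, and a starting point, for which there are disjoint intervals $\mathcal I_\sigma\subset(\frac12,1)$ of positive length with the following properties.*

(a) *If $\sigma$ satisfies the formula and $\Delta_{\rm in}\in\mathcal I_\sigma$, then the traditional rule satisfies $\rho_{k+1}\le\rho_k^2/10$ for all $k\ge k_0$, where $k_0$ is polynomial in $\kappa+\kappa'+\nu$.*

(b) *If $\sigma$ does not satisfy the formula and $\Delta_{\rm in}\in\mathcal I_\sigma$, then the traditional rule has cost at least $2^\nu$.*

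(c) *If the formula is unsatisfiable, then every admissible sequence has cost at least $2^\nu$.*

Proof. We place a thin wall along the line $s_1=\frac12$ and divide it into lanes, one for each assignment. The initial radius selects a lane. In that lane, the counter stays switched off exactly when the assignment satisfies the formula.

*The network.* Put

$$\lambda=\omega4^{-\kappa},\qquad \xi=\frac{25}{6\lambda}\Big(\frac15-s_2\Big).$$

*Lane $\sigma$* is the strip $|\xi-\sigma-\frac12|\le\frac14$. We use $J=3\kappa+\kappa'+1$ gates. Gate $j$ has an input $g_j$ and an output $o_j\in[0,1]$. The inputs are, in order:

1. for the digits, $g_j=4\big(\xi-2^{\kappa-j}-\sum_{i<j}2^{\kappa-i}o_i\big)$, where $j\le\kappa$;
2. for the positive and the negative literal of variable $j$, the inputs $2o_j-1$ and $1-2o_j$;
3. for each clause, $1$ minus the sum of the outputs of its literals;
4. for the last gate, the sum of the outputs of the clauses.

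Choose $\Gamma$ such that $|g_j|\le\Gamma-1$ whenever $|s_2|\le10$ and all outputs lie in $[0,1]$. Put $w=\lambda^2/(J+1)$. The neuron $Z_1=s_1-\frac12$ provides the quantity $\varrho=|s_1-\frac12|/w$. Define

$$\pi_j=g_j-\Gamma[\varrho-(J+1-j)]_+,\qquad o_j=\operatorname{clip}(\pi_j),\qquad v=o_J.$$

This takes three neurons per gate. We append the counter, and require $\varepsilon^{1/8}\le w$ in addition to (7). The starting point is $s^0=(1,1)$, $u^0=[\bar z(s^0)]_+$. It lies in $\mathcal L$.

The *wall* is the strip $\varrho\le J+1$, and its *core* is the strip $\varrho\le1$. Gate $j$ is *free* for $\varrho\le J+1-j$, where $\pi_j=g_j$. It is *off* for $\varrho\ge J+2-j$, where $\pi_j\le-1$. For $|s_2|\le10$ we record three facts.

(i) Outside the wall all gates are off. So $v=0$, and on each side of the wall every neuron has a fixed sign and modulus at least $w$.

(ii) In lane $\sigma$, the input of a free gate is either at most $0$ throughout or at least $1$ throughout. Indeed, by induction the first $\kappa$ outputs are the digits of $\sigma$, and all later inputs are then fixed integers. In the core of this lane, $v=0$ if $\sigma$ satisfies the formula and $v=1$ otherwise.

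(iii) If the formula is unsatisfiable, then $v=1$ on the whole core. To see this, round $o_1,\dots,o_\kappa$ to an assignment. Every false literal has output $0$, so a violated clause has output $1$.

*Proof of (c).* By (10), $\rho_k\le1/10$ implies $s_1^k<\frac12$. By Lemma 3.1(a) applied to $Z_1$, an admissible sequence visits the core no later than its first iterate with $s_1<\frac12$. By (iii) and Lemma 3.1(b), this takes at least $2^\nu$ steps.

*The initial radius selects the lane.* The function

$$R(\tau)=\|P_\tau s^0-s^0\|$$

has a positive derivative, with $R(1)=\sqrt{89}/10$ and $R(\infty)=\sqrt2$. Define

$$\mathcal I_\sigma=\big\{R(1-\delta):\ |\delta/\lambda-\sigma-\tfrac12|\le\tfrac1{16}\big\}.$$

Let $\Delta_{\rm in}=R(1-\delta)\in\mathcal I_\sigma$, so that $\lambda/3\le\delta\le2^\kappa\lambda$. By Lemma 3.2, the first trial has $\tau_0=1-\delta+O(\varepsilon)$. Hence $s_1^+\ge\frac12+\frac\delta4-O(\varepsilon)$. The wall has half-width $\lambda^2$, so this point lies before the wall. By (i) and Lemma 3.4, the step is accepted.

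Suppose that an iterate $s^k$ with $k\le1/\varepsilon$ lies in the wall. Then $s_1^k=\frac12+O(\delta^2)$, and (14) gives

$$\prod_{l=1}^{k-1}(1+\tau_l)=1+\frac\delta2+O(\delta^2).$$

By (15), $\prod_{l=1}^{k-1}(1+4\tau_l)=1+2\delta+O(\delta^2)$. Using (14) again,

$$s_2^k=\frac1{(5-4\delta)(1+2\delta)}+O(\delta^2)=\frac15-\frac{6\delta}{25}+O(\delta^2).$$

Since $\delta^2/\lambda\le\omega$, we obtain

$$|\xi(s^k)-\sigma-\tfrac12|\le\tfrac18. \tag{23}$$

*Proof of (b).* If the cost were less than $2^\nu$, the sequence would visit the core at some $k<2^\nu\le1/\varepsilon$. By (23) and (ii), $v(s^k)=1$. This contradicts Lemma 3.1(b).

*Proof of (a).* Consider lane $\sigma$ and the layer $J+1-j\le\varrho\le J+2-j$, on one side of the line $s_1=\frac12$. There the gates before $j$ are free and have constant outputs, and the gates after $j$ are off. So $\pi_j$ agrees with an affine function satisfying

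$$|\partial\pi_j/\partial s_1|=\Gamma/w,\qquad|\partial\pi_j/\partial s_2|\le\Gamma.$$

Let $\mathcal F$ consist of the lines on which these $2J$ affine functions equal $0$ or $1$, together with the vertical lines $\varrho=0,1,\dots,J+1$. These are $O(J)$ lines of the form required in Lemma 5.2.

Since $\sigma$ satisfies the formula, $v=0$ throughout the lane, and the counter is constant there. By (ii), neurons can therefore change sign in the lane only across lines of $\mathcal F$.

For an iterate outside the wall, the disc of radius $\ell(s)\le4$ stays outside the wall and within $|s_2|\le10$. For an iterate in the wall we have $\ell(s)\le\lambda^2$, so by (23) the disc stays in the lane. Thus Lemma 5.2 applies as long as $k\le1/\varepsilon$ and $s_1\ge\frac14$. By (7), $J\le L$, so its bound $O(JL^3)$ is much smaller than $1/\varepsilon=2^L$. Hence an iterate with $s_1<\frac14$ is reached within $O(JL^3)$ iterations. The radius is then still at least $c_4G$.

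By (14), all subsequent trial points with $k\le1/\varepsilon$ have $s_1\le\frac13$. By (i) and Lemma 3.4, every iteration now multiplies the radius by $\gamma$. Newton steps from $\mathcal L$ have length $O(1)$, so after $O(L)$ further iterations the radius exceeds all these lengths. Newton steps end at $s=O(\varepsilon^2)$, so Lemma 3.4 continues to apply. Every later step is therefore a Newton step satisfying (18). □

For an LCP with a starting point, let $T^*$ be the least cost of the traditional rule over all initial radii. Call a method *efficient* if, for rational data $(M,q,x^0)$, it outputs a rational admissible sequence and computes $x^k$ in time polynomial in $k$ and the input length. Such a method may inspect all the data, choose its radii by any polynomial-time rule, and solve its subproblems inexactly.

**Corollary 5.1.** *Consider the LCPs whose matrix is lower triangular and positive definite.*

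(a) *Unless P = NP, no efficient method has cost bounded by a polynomial in $T^*$ and the input length.*

(b) *Under the exponential time hypothesis, no efficient method has cost bounded by $2^{o(n)}$ times such a polynomial.*

Proof. Apply Theorem 5.1 to a 3-CNF formula with $\nu=\kappa+\kappa'$. Then $n=O(\nu)$, and the input length is polynomial in $\nu$.

If the formula is satisfiable, $T^*$ is polynomial in $\nu$. A method as in (a) then reaches a point with $s_1<\frac12$ in polynomially many steps. If the formula is unsatisfiable, the proof of Theorem 5.1(c) shows that it reaches no such point in fewer than $2^\nu$ steps. Running the method therefore decides satisfiability in polynomial time.

A method as in (b) would in the same way decide satisfiability in time $O(2^{a(\kappa+\kappa')})$ for every $a>0$. By the sparsification lemma of [13], this contradicts the exponential time hypothesis. □

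**Corollary 5.2.** *For every $\nu\ge1$ there is an LCP of the form (8), of dimension $\nu+O(1)$ and bit length polynomial in $\nu$, with a starting point for which $T^*$ is polynomial in $\nu$ and the self-adaptive rule has cost at least $2^\nu$.*

Proof. Apply Theorem 5.1 to the formula consisting of one negated variable. It is satisfied by $\sigma=0$, so $T^*$ is polynomial in $\nu$. In the core, $v=1$ whenever $\xi\ge\frac54$.

At the starting point, $\varepsilon^2\|H_0^{-1}\|=1+O(\varepsilon)$ and $\|\Phi(x^0)\|=\varepsilon^2(\sqrt5+O(\varepsilon))$. So the self-adaptive rule tries the radii $c^p(\sqrt5+O(\varepsilon))$, $p=0,1,\dots$. None of the numbers $c^p\sqrt5$ equals $R(1)$, because $89/500$ is not the square of a rational number.

The trials with $c^p\sqrt5>R(1)$ end a fixed distance beyond the wall, so they are rejected by Lemma 3.1(a). The next trial is accepted by Lemma 3.4. It has $\tau_0=\tau_*+O(\varepsilon)$, where $\tau_*\in(0,1)$ depends only on $c$. Define $\tau_*'>0$ by $(1+\tau_*)(1+\tau_*')=2$.

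If the cost were less than $2^\nu$, some iterate with $k<2^\nu$ would lie in the core. By (14) and (15),

$$s_2^k\le\frac1{(1+4\tau_*)(1+4\tau_*')}+O(\lambda^2)=\frac1{5+12\tau_*\tau_*'}+O(\lambda^2).$$

For small $\omega$ this gives $\xi(s^k)\ge\frac54$, so $v(s^k)=1$. This contradicts Lemma 3.1(b). □

## 6. Conclusion

For the Fischer–Burmeister equation of strongly monotone LCPs, restarting the radius from the residual can save an exponential factor that no initial radius recovers. It can also lose an exponential factor against a well-chosen initial radius. Unless P = NP, a superpolynomial loss of this kind is shared by every efficient method that keeps both the residual and its linear model below the initial residual.

These are worst-case results on ill-conditioned problems with prescribed starting points, and they do not contradict the good average behaviour reported in [21]. It remains open whether the gaps survive random perturbation of the data, and whether they occur for symmetric $M$.
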